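\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\RR}{\mathcal R}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\TT}{\mathsf T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\jb}[1]{\langle #1\rangle}
\allowdisplaybreaks
\title{\textbf{Minimax rates for an SPDE in two space dimensions based on realized variations of temporal and triple increments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

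\begin{abstract}
We consider a linear parabolic stochastic partial differential equation (SPDE) on the unit square, driven by a small noise with damping parameter $\alpha$ and sampled at $N$ times and about $N$ sites. Its diffusive and advective parameters have been estimated from one realized variation per site, formed from either temporal or triple increments. We determine the minimax rate over all functions of these realized variations, for every $\alpha>0$ and for spatial differences of every order. Triple increments give a better rate than temporal increments if and only if $1/2\le\alpha<3$. Consistent estimation remains possible for $\alpha\ge3$: the spatial roughness of the realized variations then yields the rate $\sqrt N$, which is optimal.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping parameter, linear parabolic stochastic partial differential equations, Malliavin matrix, minimax rate, realized variation, triple increments.
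\end{abstract}

\section{Introduction}

Parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse and are transported under random forcing. Examples are temperature anomalies of the ocean \cite{PO} and the voltage along a nerve fibre \cite{Tuckwell}. High frequency records of such fields are large, and inference usually begins by reducing the record at each site to a sum of squared increments.

We ask how much information survives this reduction for the equation
\begin{equation}\label{spde}
\dd X_t=\bigl\{\theta_2(\pd_y^2+\pd_z^2)+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr\}X_t\,\dd t+\epsilon\,\dd W_t^Q,
\quad (t,y,z)\in[0,1]\times(0,1)^2,
\end{equation}
with zero boundary values and a deterministic initial value $X_0$. The dispersion $\epsilon\in(0,1]$ and the damping parameter $\alpha>0$ of the $Q$-Wiener process $W^Q$ are known.

Realized variations of SPDEs have been studied by Bibinger and Trabs \cite{BT}, Chong \cite{Chong}, Cialenco and Huang \cite{CH}, Bossert \cite{Bossert} and Tonaki et al.\,\cite{TKUb}, among others. In one space dimension, Hildebrandt and Trabs \cite{HT} proved minimax lower bounds for the full Gaussian data. Bibinger and Bossert \cite{BB} studied efficient use of realized volatilities when these are asymptotically uncorrelated in space. We know of no lower bound that measures the loss caused by passing to strongly correlated realized variations.

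For SPDE \eqref{spde}, Tonaki et al.\,\cite{TKUa} estimated $(\theta_1,\eta_1,\theta_2)$ from temporal increments, with rate $N^{(1/2)\land(1-\alpha)}$ at best, for $\alpha<1$. In \cite{TKU} they changed to triple increments in order to improve on this. Their best rates are $N$ for $\alpha<2$, $N/\log N$ for $\alpha=2$ and $N^{3-\alpha}$ for $2<\alpha<3$. The restriction $\alpha<3$ remains in their recent extension to unknown $\alpha$, see Remark 1 of \cite{TKU26}. These results are upper bounds for particular contrast functions. They leave open whether triple increments are really more informative than temporal increments, and whether the thresholds $2$ and $3$ belong to the statistics or to the method.

We answer both questions by finding the exact minimax rates. For triple increments the polynomial loss begins at $\alpha=5/2$, and the logarithmic loss at $\alpha=2$ is an isolated effect of a nuisance parameter. From $\alpha=3$ on, a new estimator based on the spatial roughness of the realized variations attains the optimal rate $\sqrt N$. The main difficulty is the lower bound, since the statistic consists of about $N$ strongly dependent quadratic forms, each with only $N$ terms. We use no Gaussian approximation of its law, and instead control the smallest eigenvalue of its Malliavin matrix.

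Section \ref{sec2} states two upper bounds and the matching lower bound. Section \ref{sec3} applies them to temporal and triple increments. Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
The model and the sampling scheme are taken from \cite{TKU}, but $\alpha>0$ is arbitrary.
\begin{enumerate}
\item \textit{Spectral decomposition.}
Put $\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and $\Gamma=(\kappa^2+\eta^2)/4-\theta_0/\theta_2$. For $x=(y,z)$ and $l\in\mathbb N^2$, let $\omega(x)=\ee^{-(\kappa y+\eta z)/2}$ and
\[
e_l(x)=2\omega(x)\sin(\pi l_1y)\sin(\pi l_2z),\quad
\lambda_l=\theta_2(\pi^2|l|^2+\Gamma),\quad \mu_l=\pi^2|l|^2+\mu_0.
\]
With independent Brownian motions $w_l$, we have $W^Q=\sum_l\mu_l^{-\alpha/2}e_lw_l$ and
\[
X_t=\sum_{l\in\mathbb N^2}\zeta_l(t)e_l,\qquad
\dd\zeta_l=-\lambda_l\zeta_l\,\dd t+\epsilon\mu_l^{-\alpha/2}\dd w_l .
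\]

\item \textit{Parameter space.}
We write $\beta=(\kappa,\eta,\theta_2)$ and $\vartheta=(\beta,\Gamma,\mu_0)$, and mark true values by an asterisk. The space $\Xi\subset\mathbb R^2\times(0,\infty)\times(-2\pi^2,\infty)^2$ of $\vartheta$ is a product of compact intervals. They have positive length, except that the last is a point if $\mu_0$ is known.

\item \textit{Realized variations.}
Fix $b\in(0,1/2)$ and $r>0$. Let $\Delta=1/N$, $\delta=(1-2b)/m_1=r\sqrt\Delta$ and $\mathbb G=\{b+j\delta:0\le j\le m_1\}^2$. Let $\nabla_1,\nabla_2$ be the forward differences of step $\delta$ in $y$ and $z$. For fixed integers $p_1,p_2\ge0$, put $T=\nabla_1^{p_1}\nabla_2^{p_2}$ and $p=p_1+p_2$. Let $\mathbb D$ be the set of sites at which $T$ uses only points of $\mathbb G$, and $m=|\mathbb D|\asymp N$. Define
\[
U_i(x)=\frac{T(X_{i\Delta}-X_{(i-1)\Delta})(x)}{\epsilon\Delta^{\alpha/2}},\qquad
V(x)=\frac1N\sum_{i=1}^NU_i(x)^2,\qquad x\in\mathbb D.
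\]
Temporal increments correspond to $(p_1,p_2)=(0,0)$ and triple increments to $(1,1)$. Our observation is the vector $V\in\mathbb R^{\mathbb D}$.

\item \textit{Initial value.}
For a fixed $L\ge0$, we use the condition
\begin{description}
\item[{[A]}] $\sum_l|l|^{2+2\alpha}\zeta_l(0)^2\le L\epsilon^2\sqrt N$.
\end{description}
For a fixed $X_0$, finiteness of the sum is condition [A1]$_\alpha$ of \cite{TKU}, and [A] then allows $\epsilon\to0$ as fast as $N^{-1/4}$.

\item \textit{Rate.}
Let $H=\alpha-p-1$ and
\[
\RR=\begin{cases}
N,&H<-1/2,\\
N/\sqrt{\log N},&H=-1/2,\\
N^{1/2-H},&-1/2<H<0,\\
\sqrt N,&H\ge0.
\end{cases}
\]
There is one \emph{exceptional case}: if $H=-1$ and $\mu_0$ is unknown, we set $\RR=N/\log N$.

\item \textit{Spectral weights.}
Extend $\lambda_l,\mu_l$ to $l\in\mathbb Z^2$ by replacing $|l|^2$ with $|l|^2\lor2$. Let $\chi_l(x)=\ee^{\ii\pi l\cdot x}$ and $\rho_l=\ee^{-\lambda_l\Delta}$, and put
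\[
q_l=\frac{1-\rho_l}{\Delta^\alpha\lambda_l\mu_l^\alpha},\quad
\tau_l=(\ee^{\delta(\ii\pi l_1-\kappa/2)}-1)^{p_1}(\ee^{\delta(\ii\pi l_2-\eta/2)}-1)^{p_2},\quad
f_l=\frac{q_l|\tau_l|^2}4 .
\]
Then $T(\omega\chi_l)=\tau_l\omega\chi_l$. The $N$ increments of $\zeta_l$ have covariance matrix $\epsilon^2\Delta^\alpha q_l\mathbf C_l$, where
\[
\mathbf C_l=I-\mathbf R_l,\qquad
(\mathbf R_l)_{ii'}=\frac{1-\rho_l}2\bigl(\mathbf 1_{\{i\ne i'\}}\rho_l^{|i-i'|-1}+\rho_l^{i+i'-2}\bigr).
\]
\end{enumerate}
An estimator $\widehat\beta$ yields $\widehat\theta_1=\widehat\kappa\widehat\theta_2$ and $\widehat\eta_1=\widehat\eta\widehat\theta_2$. This change of variables is bi-Lipschitz on $\Xi$, so all the rates below also hold for $(\theta_1,\eta_1,\theta_2)$.

\subsection{Estimation from the mean of the realized variations}
Let $H<0$. For $g\in\mathbb R^{\mathbb D}$ and $\vartheta\in\Xi$, define
\[
\|g\|_*^2=\sum_{k\in\mathbb Z^2}\frac1{(1+|k|^2)^2}\Bigl|\frac1m\sum_{x\in\mathbb D}g(x)\chi_k(x)\Bigr|^2,
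\qquad
M_\vartheta(x)=\sum_{l\in\mathbb N^2}q_l\,(Te_l(x))^2 .
\]
Let $\widehat\vartheta$ be a measurable minimizer of $\|V-M_\vartheta\|_*$ over $\Xi$, and let $\widehat\beta$ be its first three coordinates.

\begin{thm}\label{th1}
Let $H<0$. There is a constant $C$ such that, for all large $N$, all $\vartheta^*\in\Xi$ and all $(\epsilon,X_0)$ satisfying [A],
\[
\EE|\widehat\beta-\beta^*|^2\le C\RR^{-2}.
\]
\end{thm}

\begin{rmk}
For triple increments, the contrast of \cite{TKU} fits the limit of $M_\vartheta$, which is an exponential function of $x$. The function $M_\vartheta$ also contains a boundary term of order $N^H$ that depends on $\mu_0$. For $H>-1$ this term is not negligible, and we show that its shape can be distinguished from a change of $\beta$.
\end{rmk}

\subsection{Estimation from the roughness of the realized variations}
Let $H\ge0$. The leading term of $\EE V$ then no longer involves $\theta_2$. Our estimator is motivated by the approximation $\nabla_1^nV\approx2N^{-1}\sum_iU_i\nabla_1^nU_i$, in which the variance of $\nabla_1^nU_i$ does depend on $\theta_2$.

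Fix an integer $n\ge2H+2$ and put $d_l=|2\sin(\pi\delta l_1/2)|^{2n}$. Define
\[
\Phi_N=4\sum_{l\in\mathbb Z^2}f_ld_l,\qquad
\Psi_N=2\sum_{l,l'\in\mathbb Z^2}f_lf_{l'}\Bigl\{\frac{\tr(\mathbf C_l\mathbf C_{l'})}N\,d_{l+l'}-d_l-d_{l'}\Bigr\}.
\]
We write $\Phi_N(\theta_2)$ and $\Psi_N(\theta_2)$ when the other four coordinates of $\vartheta$ are frozen at arbitrary admissible values. With $\ell(x)=(1,y,z)^\TT$, let
\[
\mathcal V(\beta)=\frac1m\sum_x\ell(x)\Bigl\{N(\nabla_1^nV(x))^2-\Phi_N(\theta_2)\omega^2(x)V(x)-\Psi_N(\theta_2)\omega^4(x)\Bigr\},
\]
where the sum runs over the sites at which $\nabla_1^nV$ is defined. Let $\widehat\beta$ be a measurable minimizer of $|\mathcal V(\beta)|$ over the range of $\beta$.

\begin{thm}\label{th2}
Let $H\ge0$. There is a constant $C$ such that, for all large $N$, all $\vartheta^*\in\Xi$ and all $(\epsilon,X_0)$ satisfying [A],
\[
\EE|\widehat\beta-\beta^*|^2\le CN^{-1}.
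\]
\end{thm}

\begin{rmk}
It is classical that quadratic variations of smooth Gaussian fields converge slowly and that higher order differences repair this, see Guyon and Le\'on \cite{GL}, Istas and Lang \cite{IL} and Chan and Wood \cite{CW}. Chan and Wood \cite{CW2} treated pointwise transforms of a Gaussian field. We apply the same device to $V$, after the squares have been summed over time.
\end{rmk}

\subsection{Minimax lower bound}

\begin{thm}\label{th3}
Let $\alpha>0$. Fix $\vartheta\in\Xi$ such that $\theta_2$, and $\mu_0$ if it is unknown, lie in the interiors of their intervals. There is $c>0$ with the following property. For all large $N$ there is $\vartheta'\in\Xi$, differing from $\vartheta$ only in $(\theta_2,\mu_0)$, such that $|\theta_2'-\theta_2|\ge c\RR^{-1}$ and, whenever [A] holds, the laws of $V$ under $\vartheta$ and $\vartheta'$ are at total variation distance at most $1/2$. Consequently, uniformly in $\epsilon$,
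\[
\inf_{\widetilde\beta}\ \sup_{\vartheta^*\in\Xi,\ X_0:\,\mathrm{[A]}}\EE|\widetilde\beta(V)-\beta^*|^2\asymp\RR^{-2},
\]
where the infimum is over all measurable functions. The same holds for $\theta_2$ alone.
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(i)] The lower bound holds even if $X_0$, $\kappa$, $\eta$ and $\Gamma$ are known.
\item[(ii)] If $\mu_0$ is known, the rate $N\asymp\sqrt{mN}$ is attainable from $V$ if and only if $p>\alpha-1/2$. If $\mu_0$ is unknown, $p\ne\alpha$ is needed as well.
\item[(iii)] For small $\alpha$ and smooth $X_0$, the results of \cite{TKU} admit smaller $\epsilon$ than [A] does. We do not treat that regime, and the reaction parameter is only a nuisance here.
\end{enumerate}
\end{rmk}

\section{Comparison of temporal and triple increments}\label{sec3}

We have $H=\alpha-1$ for temporal increments and $H=\alpha-3$ for triple increments. Table \ref{tab} lists the resulting rates next to the earlier ones, which are quoted for the most favourable $\epsilon$ and $X_0$.

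\begin{table}[h]
\caption{Rates for $(\theta_1,\eta_1,\theta_2)$ with $\mu_0$ unknown. If $\mu_0$ is known, the entry marked $\dagger$ becomes $N$.}\label{tab}
\begin{center}
\begin{tabular}{c|cc|cc}\hline
&\multicolumn{2}{c|}{temporal increments}&\multicolumn{2}{c}{triple increments}\\
$\alpha$&\cite{TKUa}&minimax&\cite{TKU}&minimax\\\hline
$(0,1/2)$&$N^{1/2}$&$N$&$N$&$N$\\
$1/2$&$N^{1/2}$&$N/\sqrt{\log N}$&$N$&$N$\\
$(1/2,1)$&$N^{1-\alpha}$&$N^{3/2-\alpha}$&$N$&$N$\\
$[1,2)$&none&$N^{1/2}$&$N$&$N$\\
$2$&none&$N^{1/2}$&$N/\log N$&$N/\log N\ (\dagger)$\\
$(2,5/2)$&none&$N^{1/2}$&$N^{3-\alpha}$&$N$\\
$5/2$&none&$N^{1/2}$&$N^{1/2}$&$N/\sqrt{\log N}$\\
$(5/2,3)$&none&$N^{1/2}$&$N^{3-\alpha}$&$N^{7/2-\alpha}$\\
$[3,\infty)$&none&$N^{1/2}$&none&$N^{1/2}$\\\hline
\end{tabular}
\end{center}
\end{table}

Triple increments have the better minimax rate exactly for $1/2\le\alpha<3$. At $\alpha=1/2$, the value simulated in \cite{TKU}, the gain is a factor $\sqrt{\log N}$. The best rate of \cite{TKU} is optimal for $\alpha\le2$, including its logarithm. For $2<\alpha<3$ it can be improved by a power of $N$ from the same statistics.

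\section{Proofs}\label{sec4}
The following conventions hold throughout.
\begin{enumerate}
\item $N$ is large, and constants do not depend on $N$, $\epsilon$, $X_0$ or $\vartheta\in\Xi$. We write $\lesssim$ and $\asymp$ for bounds up to constants, also for the semidefinite order of matrices. The entrywise product of matrices is denoted by $\circ$. The notation $\psi=\OO_\infty(a)$ means that each derivative of $\psi$, including $\psi$ itself, is $\OO(a)$ when all spatial coordinates lie in $[b,1-b]$.

\item Let $\jb l=(1+|l|^2)^{1/2}$, $h_l=1\land\delta\jb l$ and $\bar f_l=q_lh_l^{2p}$. Put
\[
s_j=\sum_{l\in\mathbb Z^2}\bar f_lh_l^j,\qquad\sigma^2=s_0,\qquad\gamma=\sum_{l\in\mathbb Z^2}\bar f_l^2 .
\]

\item For $x,x'\in\mathbb D$ and $v\in\mathbb R^{\mathbb D}$, let
\[
\Sigma(x,x')=\sum_{l\in\mathbb N^2}q_lTe_l(x)Te_l(x'),\quad S=\Sigma\circ\Sigma,\quad B_v=\Sigma^{1/2}\mathrm{diag}(v)\Sigma^{1/2}.
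\]
We write $\|v\|_S^2=v^\TT Sv=\|B_v\|_\HS^2$, $M(x)=M_\vartheta(x)=\Sigma(x,x)$ and $\widehat v(k)=\sum_xv(x)\omega^2(x)\chi_k(x)$.

\item We split $V=V_0+V_1+V_2$, where $V_0=N^{-1}\sum_i(U_i-\EE U_i)^2$ and $V_2=N^{-1}\sum_i(\EE U_i)^2$. Random variables are differentiated in $(\theta_2,\mu_0)$ in $L^2$, with $X_0$ and the $w_l$ fixed.
\end{enumerate}

We use three facts about positive semidefinite matrices \cite[Chapter 7]{HJ}: $A\circ B$ is monotone in each factor (Schur), $\det A\le\prod_jA_{jj}$ (Hadamard), and $\det(A\circ B)\ge\det A\prod_jB_{jj}$ (Oppenheim). For a Gaussian vector $Y$ with covariance at most $I$, we use the Poincar\'e inequality $\VV F(Y)\le\EE|\pd F(Y)|^2$, concentration of Lipschitz functions, and the dimension-free equivalence of $L^k$ norms of polynomials of bounded degree. We also use Anderson's inequality, by which shifting a centred Gaussian vector does not increase the probability of a symmetric convex set. See \cite{Bog} for these results.

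Some elementary estimates follow directly from the definitions. We have $|\tau_l|+|Te_l|\lesssim h_l^p$ and
\begin{equation}\label{q}
q_l\asymp\frac{\delta^2(\delta\jb l)^{-2\alpha}}{(1+\delta\jb l)^2},\qquad
f_l\lesssim\bar f_l\asymp\frac{\delta^2h_l^{-2H-2}}{(1+\delta\jb l)^{2+2\alpha}} .
\end{equation}
Therefore
\begin{equation}\label{orders}
s_j\asymp\begin{cases}1,&j>2H,\\ \log N,&j=2H,\\ N^{H-j/2},&j<2H,\end{cases}
\qquad
\gamma\asymp\begin{cases}N^{-1},&H<-1/2,\\ N^{-1}\log N,&H=-1/2,\\ N^{2H},&H>-1/2.\end{cases}
\end{equation}
On the cone $1\le l_1\le l_2\le(2l_1)\land\delta^{-1}$ we have $f_l\asymp\bar f_l$, so $\sum f_l\asymp\sigma^2$ and $\sum f_l^2\asymp\gamma$. If $\pd'$ is any of $\pd_\kappa,\pd_\eta,\pd_\Gamma,\pd_{\mu_0}$, then
\begin{equation}\label{der}
|\pd_{\theta_2}q_l|\lesssim h_l^2q_l,\quad|\pd_\Gamma q_l|\lesssim\Delta q_l,\quad\pd_{\mu_0}q_l=-\alpha q_l/\mu_l,\quad|\pd'f_l|\lesssim\bar f_l\,\delta/h_l .
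\end{equation}
The matrix $\mathbf R_l$ has nonnegative entries $\OO(h_l^2)$, row sums at most $3/2$ and trace at most $1/2$. For $\rho=\ee^{-\lambda\Delta}$ and $j\ge0$,
\begin{equation}\label{rho}
|\lambda\pd_\lambda\{(1-\rho)\rho^j\}|\lesssim(1-\rho)\rho^{j/2}.
\end{equation}
Hence both $\mathbf R=\mathbf R_l$ and $\mathbf R=\lambda_l\,\pd\mathbf R_l/\pd\lambda_l$ satisfy
\begin{equation}\label{R}
|\tr\mathbf R|\lesssim1,\qquad\textstyle\sum_{i,i'}|\mathbf R_{ii'}|\lesssim N,\qquad\|\mathbf R\|_\HS^2\lesssim Nh_l^2 .
\end{equation}

All three theorems rest on the next three propositions, whose proofs are deferred to Subsection \ref{aux}.

\begin{prop}\label{pA}
\begin{itemize}
\item[(1)] $M(x)\asymp\sigma^2$ and $\|v\|_S^2\asymp\sum_{l,l'\in\mathbb Z^2}f_lf_{l'}|\widehat v(l+l')|^2$.
\item[(2)] $\det\Sigma\ge\ee^{-Cm}$, $\Sigma\gtrsim N^{-p}I$ and $S\gtrsim I$.
\item[(3)] $\gamma\,(v\cdot\omega^2)^2\lesssim\|v\|_S^2\lesssim N\gamma|v|^2$.
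\item[(4)] $\|(\nabla_1^n)^\TT v\|_S^2\lesssim\sigma^2|v|^2$ for each integer $n\ge1\lor(H+1)$, and $\det S\le(C\sigma^2)^m$.
\end{itemize}
\end{prop}

We say that a summable sequence $(g_l)_{l\in\mathbb Z^2}$, even in each coordinate, has \emph{size} $a$ if for every $j\ge0$ its $j$-th differences in either coordinate are $\OO(a\jb l^{2-j})$.

\begin{prop}\label{pB}
If $g$ has size $a$, then
\[
\sum_{l\in\mathbb N^2}g_lTe_l(x)Te_l(x')=\frac{\omega(x)\omega(x')}4\sum_{l\in\mathbb Z^2}g_l|\tau_l|^2\chi_l(x-x')+P_g(x,x').
\]
Here $P_g$ is linear in $g$, the functions $P_g$, $\pd_\kappa P_g$ and $\pd_\eta P_g$ are $\OO_\infty(a\Delta^p)$, and
\begin{equation}\label{refl}
\Bigl|\sum_xv(x)P_g(x,x)\Bigr|\lesssim a\Delta^{\alpha-1}\|v\|_S .
\end{equation}
The sequences $q_l$ and $\pd_{\mu_0}q_l$ have size $\Delta^{1-\alpha}$, for which $a\Delta^p=N^H$. The sequence $\pd_{\theta_2}q_l$, the entries of $q_l\mathbf R_l$, and the derivatives of these entries in $\theta_2$ and $\mu_0$ have size $\Delta^{2-\alpha}$, uniformly over the entries.
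\end{prop}

\begin{prop}\label{pC}
Assume [A].
\begin{itemize}
\item[(1)] The Gaussian vectors $Y=(\Sigma^{-1/2}U_i)_{i\le N}$ and $\dot Y=(\Sigma^{-1/2}\pd_{\theta_2}U_i)_{i\le N}$ have covariance $\lesssim I$, and $|\EE Y|^2+|\EE\dot Y|^2\lesssim\sqrt N$.
\item[(2)] $|\EE V_0-M|\le M/(2N)$ at each site, and
\[
\VV(v\cdot V_0)+(v\cdot V_2)^2\lesssim N^{-1}\|v\|_S^2,\qquad\VV(v\cdot V_1)\lesssim N^{-3/2}\|v\|_S^2 .
\]
\item[(3)] Let $Y'=(Y_i')$ be a Gaussian vector of at most $N$ blocks in $\mathbb R^{\mathbb D}$, with covariance $\lesssim I$ and $|\EE Y'|^2\lesssim N$. Then
\[
\Lambda(Y')=\sup_{\|v\|_S=1}\Bigl(\frac1N\sum_i|B_vY_i'|^2\Bigr)^{1/2}
\]
satisfies $\PP(\Lambda(Y')>t)\le\ee^{-ct^2N}$ for $t\ge C$.
\end{itemize}
\end{prop}

\subsection{Proof of Theorem \ref{th1}}
By definition, $\|M_{\widehat\vartheta}-M_{\vartheta^*}\|_*\le2\|V-M_{\vartheta^*}\|_*$. It is therefore enough to prove that
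\begin{enumerate}
\item[(i)] $\EE\|V-M_{\vartheta^*}\|_*^2\lesssim\RR^{-2}$,
\item[(ii)] $|\beta-\beta'|\lesssim\|M_\vartheta-M_{\vartheta'}\|_*+\RR^{-1}$ for all $\vartheta,\vartheta'\in\Xi$.
\end{enumerate}

\begin{proof}[Proof of (i)]
Let $v$ be the real or imaginary part of $\chi_k/m$. Proposition \ref{pA}-(3) gives $\|v\|_S^2\lesssim\gamma$. Since $\sigma^2\asymp1$, Proposition \ref{pC}-(2) and \eqref{orders} give
\[
\EE(v\cdot(V-M_{\vartheta^*}))^2\lesssim\gamma/N+N^{-2}\lesssim\RR^{-2}
\]
uniformly in $k$. The weights in $\|\cdot\|_*$ are summable.
\end{proof}

\begin{proof}[Proof of (ii)]
Define
\[
\phi_{p_1,p_2}(\theta_2)=\frac14\int_{\mathbb R^2}\frac{1-\ee^{-\theta_2\pi^2|u|^2}}{\theta_2(\pi^2|u|^2)^{1+\alpha}}\prod_{j=1}^2\Bigl|2\sin\frac{\pi ru_j}2\Bigr|^{2p_j}\dd u .
\]
For $H<0$ this function is finite and positive, and its derivative is continuous and negative. The terms of $\sum f_l$ and $\sum\pd_{\theta_2}f_l$ with $\delta\jb l\notin[\iota,1/\iota]$ contribute $\OO(\iota^{-2H}+\iota^{2\alpha})$ by \eqref{q} and \eqref{der}. The remaining terms form Riemann sums in $u=l\sqrt\Delta$. Hence, uniformly on $\Xi$,
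\begin{equation}\label{riem}
\sum_lf_l\to\phi_{p_1,p_2}(\theta_2),\qquad\sum_l\pd_{\theta_2}f_l\to\phi_{p_1,p_2}'(\theta_2).
\end{equation}
Also $\sum_l|\pd'f_l|\lesssim\delta s_{-1}\to0$. Proposition \ref{pB} now shows that $M_\vartheta$ and $\pd_\beta M_\vartheta$ converge uniformly in $(x,\vartheta)$ to $M^\infty_\beta=\phi_{p_1,p_2}(\theta_2)\omega^2$ and $\pd_\beta M_\beta^\infty$.

By \eqref{der}, $|\pd_\Gamma M_\vartheta|\lesssim\Delta$ and $|\pd_{\mu_0}M_\vartheta|\lesssim\Delta s_{-2}$. The last bound is $\OO(\Delta)$ for $H<-1$ and $\OO(\Delta\log N)$ for $H=-1$. For $H>-1$, that is $\alpha>p$, dominated convergence gives, uniformly in $(x,\vartheta)$,
\begin{equation}\label{g}
N^{-H}\pd_{\mu_0}M_\vartheta\to-\alpha r^{2p}\omega^2\psi_\vartheta,\qquad
\psi_\vartheta=\omega^{-2}\sum_{l\in\mathbb N^2}\mu_l^{-1-\alpha}(\pd_y^{p_1}\pd_z^{p_2}e_l)^2 .
\end{equation}

Suppose that (ii) fails. Along some sequence $N\to\infty$ there are then convergent $\vartheta,\vartheta'$ with
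\[
\|M_\vartheta-M_{\vartheta'}\|_*+\RR^{-1}=o(|\beta-\beta'|).
\]
We may assume $\Gamma'=\Gamma$, and also $\mu_0'=\mu_0$ if $H\le-1$, because these replacements change $M_{\vartheta'}$ by $\OO(\RR^{-1})$. Along a subsequence,
\[
\frac{M_\vartheta-M_{\vartheta'}}{|\beta-\beta'|+N^H|\mu_0-\mu_0'|}
\]
converges uniformly on $[b,1-b]^2$ to a continuous function. This function is orthogonal to every $\chi_k$, so it vanishes.

If $\beta$ and $\beta'$ have different limits, this contradicts the injectivity of $\beta\mapsto M_\beta^\infty$. Otherwise the mean value theorem gives, at the limit of $\vartheta$,
\[
a\cdot\pd_\beta M_\beta^\infty=a'\omega^2\bar\psi
\]
for some $(a,a')\ne0$, with $a'=0$ if $H\le-1$. Here $\bar\psi$ is the average of $\psi_\vartheta$ over $\mu_0$ between the limits of $\mu_0$ and $\mu_0'$. The left side is $\omega^2$ times an affine function, which is nonzero if $a\ne0$. Thus $a'\ne0$ and $\bar\psi$ is affine on $[b,1-b]^2$. The following lemma excludes this.
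\end{proof}

\begin{lem}
Let $\alpha>p$. No average $\bar\psi$ over $\mu_0$ of the functions in \eqref{g} is affine on $[b,1-b]^2$.
\end{lem}
\begin{proof}
Put $c_j=\ii\pi j-\kappa/2$. We have
\[
2\{(\pd_y-\kappa/2)^{p_1}\sin(\pi jy)\}^2=|c_j|^{2p_1}-\tfrac12\bigl(c_j^{2p_1}\ee^{2\pi\ii jy}+c_{-j}^{2p_1}\ee^{-2\pi\ii jy}\bigr),
\]
and similarly in $z$. So $\bar\psi$ is continuous on $\mathbb R^2$ and $1$-periodic in each variable, and its Fourier coefficient at $\ee^{2\pi\ii(y+z)}$ is nonzero. Therefore $\bar\psi$ is not affine on $(0,1)^2$. It remains to show that it is real analytic there.

Multiply the last display by $\ee^{-t\pi^2j^2}$ and sum over $j\ge1$. By Poisson summation the result is
\[
k_t^{(1)}(y)=\frac12\sum_{j\in\mathbb Z}\ee^{-t\pi^2j^2}|c_j|^{2p_1}-\frac1{2\sqrt{\pi t}}\Bigl(\frac{\pd_y-\kappa}2\Bigr)^{2p_1}\sum_{j\in\mathbb Z}\ee^{-(y-j)^2/t}.
\]
On a small complex disc around a point of $(0,1)$ we have $\mathrm{Re}(y-j)^2\ge c(1+j^2)$. On this disc $k_t^{(1)}=\OO(t^{-p_1-1/2})$ for $t\le1$, and the original series gives $k_t^{(1)}=\OO(\ee^{-\pi^2t})$ for $t\ge1$. Define $k_t^{(2)}(z)$ likewise. Up to a constant factor,
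\[
\psi_\vartheta(y,z)=\int_0^\infty t^\alpha\ee^{-t\mu_0}k_t^{(1)}(y)k_t^{(2)}(z)\,\dd t .
\]
Since $\alpha>p$ and $\min_\Xi\mu_0>-2\pi^2$, the integral converges uniformly in $\mu_0$ and on a product of such discs. This proves analyticity.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Quantities without an argument are evaluated at $\vartheta^*$. Note that $s_{2n-2}\lesssim1$, $s_1=o(\sigma^2)$ and $N^H\lesssim\sigma^2$. We prove the following statements.
\begin{enumerate}
\item[(i)] $N\VV(\nabla_1^nV_0(x))=\Phi_N\omega^2(x)M(x)+\Psi_N\omega^4(x)+\OO(\delta\sigma^2)$.
\item[(ii)] On $\Xi$ we have $|\Psi_N|+|\pd_{\theta_2}\Psi_N|\lesssim s_1$, $|\pd'\Psi_N|\lesssim\delta\sigma^2$ and $|\pd'\Phi_N|\lesssim\delta$. Moreover $\Phi_N\asymp1$ and $-\pd_{\theta_2}\Phi_N\asymp1$.
\item[(iii)] $\EE|\mathcal V(\beta^*)|^2\lesssim\sigma^4/N$.
\item[(iv)] With probability $1-\OO(1/N)$, $|\mathcal V(\beta)-\mathcal V(\beta^*)|\ge c\sigma^2|\beta-\beta^*|$ for all $\beta$.
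\end{enumerate}
The theorem follows from (iii) and (iv), since $|\mathcal V(\widehat\beta)|\le|\mathcal V(\beta^*)|$ and $\Xi$ is bounded.

\begin{proof}[Proof of (i)]
By Proposition \ref{pB}, $\cov(U_i(x),U_{i'}(x'))=K_{ii'}+Q_{ii'}$, where
\[
K_{ii'}=\omega(x)\omega(x')\sum_lf_l(\mathbf C_l)_{ii'}\chi_l(x-x'),\qquad
Q_{ii'}=\mathbf 1_{\{i=i'\}}P_q+\OO_\infty(N^{H-1}),
\]
and $P_q=\OO_\infty(N^H)$. Let $\mathcal L$ apply $\nabla_1^n$ in both $x$ and $x'$ and then set $x'=x$. Isserlis' formula gives
\[
N\VV(\nabla_1^nV_0(x))=\frac2N\sum_{i,i'}\mathcal L[(K_{ii'}+Q_{ii'})^2].
\]
For $\psi=\OO_\infty(1)$, the Leibniz rule for differences and $\delta\le h_k$ give
\[
\mathcal L[\psi(x,x')\chi_k(x-x')]=\psi(x,x)d_k+\OO(\delta h_k^{2n-1}).
\]
Together with \eqref{R} and $h_{l+l'}\le h_l+h_{l'}$, this yields
\begin{align*}
\frac2N\sum_{i,i'}\mathcal L[K_{ii'}^2]&=2\omega^4(x)\sum_{l,l'}f_lf_{l'}\frac{\tr(\mathbf C_l\mathbf C_{l'})}Nd_{l+l'}+\OO(\delta s_0s_{2n-1}),\\
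\frac4N\sum_{i,i'}\mathcal L[K_{ii'}Q_{ii'}]&=\Phi_N\omega^2(x)P_q(x,x)+\OO(\delta N^Hs_{2n-1}),\\
\frac2N\sum_{i,i'}\mathcal L[Q_{ii'}^2]&=\OO(\delta^{2n}N^{2H})=\OO(\delta).
\end{align*}
The main term in the first line equals $\omega^4(x)(\Psi_N+\Phi_N\sum_lf_l)$. Since $M(x)=\omega^2(x)\sum_lf_l+P_q(x,x)$, adding the three lines proves (i).
\end{proof}

\begin{proof}[Proof of (ii)]
We have $|\pd'\Phi_N|\lesssim\delta s_{2n-1}$ by \eqref{der}. The other claims about $\Phi_N$ follow from the argument for \eqref{riem} with $p_1+n$ in place of $p_1$, which applies because $H-n<0$.

Put $\varrho=N^{-1}\tr(\mathbf C_l\mathbf C_{l'})-1$. By \eqref{R},
\[
|\varrho|+|\pd_{\theta_2}\varrho|\lesssim h_lh_{l'},\qquad|\pd'\varrho|\lesssim h_lh_{l'}(\delta/h_l+\delta/h_{l'}).
\]
If $h_l\le h_{l'}$, then $|d_{l+l'}-d_{l'}|+d_l\lesssim h_lh_{l'}^{2n-1}$. So the summand of $\Psi_N$ and its $\theta_2$-derivative are
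\[
\OO\bigl(\bar f_l\bar f_{l'}(h_lh_{l'}^{2n-1}+h_l^{2n-1}h_{l'})\bigr),
\]
and the bound for the derivative $\pd'$ has an extra factor $\delta/h_l+\delta/h_{l'}$. Summation gives $\OO(s_1s_{2n-1})$ and $\OO(\delta s_0s_{2n-2})$, respectively.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $F=\nabla_1^nV$. Proposition \ref{pB} gives $\EE V_0=\OO_\infty(\sigma^2)$. With Propositions \ref{pA}-(4) and \ref{pC}-(2), we obtain
\[
|\EE F|^2\lesssim m\delta^{2n}\sigma^4+\sigma^2/N\lesssim\delta\sigma^2,\qquad N\VV(\nabla_1^nV_1(x))\lesssim\delta\sigma^2,\qquad\EE|F|^2\lesssim\sigma^2 .
\]
The vectors $V_0$ and $V_1$ are uncorrelated. Let $\ell_j$ be a coordinate of $\ell$ and $Z=(N/m)\sum_x\ell_j(x)F(x)^2$. By (i) and (ii),
\[
\EE Z=\frac1m\sum_x\ell_j(x)\bigl\{\Phi_N(\theta_2^*)\omega^2(x)M(x)+\Psi_N(\theta_2^*)\omega^4(x)\bigr\}+\OO(\delta\sigma^2).
\]
Since $v\cdot V=N^{-1}\sum_iY_i^\TT B_vY_i$, the gradient of $Z$ in $Y_i$ is $4m^{-1}B_vY_i$ with $v=(\nabla_1^n)^\TT(\ell_jF)$. The Poincar\'e inequality and Propositions \ref{pA}-(4) and \ref{pC} give
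\[
\VV Z\lesssim\frac{\sigma^2}N\EE[\Lambda(Y)^2|F|^2]\lesssim\frac{\sigma^2}N(\EE|F|^4)^{1/2}\lesssim\frac{\sigma^4}N .
\]
Finally, Proposition \ref{pC}-(2) and $S(x,x)\asymp\sigma^4$ give
\begin{equation}\label{point}
\EE(V(x)-M(x))^2\lesssim\sigma^4/N .
\end{equation}
These three estimates prove (iii).
\end{proof}

\begin{proof}[Proof of (iv)]
By (ii), the map $\beta\mapsto u=(\log\Phi_N(\theta_2),-\kappa,-\eta)$ is bounded and bi-Lipschitz, uniformly in $N$. The map
\[
u\mapsto\frac1m\sum_x\ell(x)\ee^{u\cdot\ell(x)}M_{\vartheta^*}(x)
\]
has a symmetric Jacobian $\gtrsim\sigma^2I$ on bounded sets. Its increment is therefore at least $c\sigma^2|\beta-\beta^*|$ in norm. The sum of this map and $\mathcal V$ has Lipschitz constant $\lesssim m^{-1}\sum_x|V(x)-M_{\vartheta^*}(x)|+s_1$ in $\beta$. By \eqref{point} and Chebyshev's inequality, that constant is at most $c\sigma^2/2$ with probability $1-\OO(1/N)$.
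\end{proof}

\subsection{Proof of Theorem \ref{th3}}
Consider a $C^1$ curve $\vartheta(s)$ in $\Xi$ along which only $\theta_2$ and $\mu_0$ vary. A dot denotes the derivative in $s$. The following bound on the Fisher information of $V$ is proved after the theorem.

\begin{prop}\label{pD}
Assume [A], and put $\mathcal I=N\,\EE[\dot V^\TT S^{-1}\dot V]$. For all $g\in C_c^\infty(\mathbb R^{\mathbb D})$,
\[
\Bigl|\frac{\dd}{\dd s}\EE g(V)\Bigr|^2\lesssim\mathcal I\,\EE[g(V)^2].
\]
\end{prop}

In particular, the total variation distance between the laws at the ends of the curve is $\lesssim\int\sqrt{\mathcal I}\,\dd s$. By Proposition \ref{pB},
\begin{equation}\label{mean}
\EE V(x)=c_N(\vartheta)\omega^2(x)+P_{\tilde q}(x,x)+V_2(x),\qquad
\tilde q_l=q_l\frac{\tr\mathbf C_l}N,\quad c_N=\sum_lf_l\frac{\tr\mathbf C_l}N .
\end{equation}

\textit{The non-exceptional cases.}
Let only $\theta_2$ vary, with unit speed. Then $v\cdot\dot V=2N^{-1}\sum_iY_i^\TT B_v\dot Y_i$. By Proposition \ref{pC}-(1) and the Poincar\'e inequality,
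\begin{equation}\label{dot}
\VV(v\cdot\dot V)+(v\cdot\dot V_2)^2\lesssim N^{-1}\|v\|_S^2 .
\end{equation}
Hence $N\tr(S^{-1}\cov\dot V)\lesssim m$. By \eqref{der} and \eqref{R}, $|\pd_{\theta_2}c_N|\lesssim s_2$. Differentiating \eqref{mean} and using Proposition \ref{pA}-(3), \eqref{refl} and \eqref{dot}, we find
\[
|v\cdot\EE\dot V|\lesssim(s_2\gamma^{-1/2}+\Delta+N^{-1/2})\|v\|_S .
\]
It follows that
\[
\mathcal I\lesssim m+Ns_2^2/\gamma .
\]
By \eqref{orders}, this is $\OO(N/\gamma)$ for $H<0$ and $\OO(N)$ for $H\ge0$. In both cases $\mathcal I\lesssim\RR^2$, and we take $\theta_2'=\theta_2+c\RR^{-1}$ with $c$ small.

\textit{The exceptional case.}
Here $H=-1$, $\sigma^2\asymp1$ and $\bar f_l\lesssim\Delta$. We have
\[
-\pd_{\mu_0}c_N\asymp\sum_lf_l\jb l^{-2}\asymp\Delta\log N,\qquad-\pd_{\theta_2}c_N\asymp1,
\]
the second relation by \eqref{riem} and \eqref{R}. Follow the level curve of $c_N$ with $\dot\mu_0=1$, so that $-\dot\theta_2\asymp\Delta\log N$. It stays in $\Xi$ for $0\le s\le c$. By \eqref{mean}, \eqref{dot} and Proposition \ref{pB}, $\EE\dot V(x)=\OO(\Delta)$.

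For fixed $x$, the vector $(\dot U_i(x))_i$ has covariance
\[
\lesssim\Bigl(\dot\theta_2^2+\sum_l\bar f_l\jb l^{-4}\Bigr)I\lesssim\Delta I,
\]
and its mean has squared norm $\lesssim\dot\theta_2^2\sqrt N\lesssim1$. The Poincar\'e inequality for $(U_i(x),\sqrt N\dot U_i(x))_i$ gives $\VV\dot V(x)\lesssim\Delta^2$. Since $S\gtrsim I$, we obtain $\mathcal I\lesssim Nm\Delta^2\lesssim1$. Thus $\vartheta'=\vartheta(c)$ has the required properties for small $c$.

In either case, Le Cam's two-point inequality shows that any estimator of $\theta_2$ has quadratic risk at least $|\theta_2'-\theta_2|^2/8$ at $\vartheta$ or at $\vartheta'$. Theorems \ref{th1} and \ref{th2} give the matching upper bound. \qed

\subsubsection{Proof of Proposition \ref{pD}}
The representation of a score by Gaussian integration by parts goes back to Gobet \cite{Gobet}, see also \cite{CK}. The point here is to obtain constants that do not depend on the dimension $m\asymp N$.

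\textit{Step 1: independent coordinates.}
Fix $s$ and let $N'=\lfloor N/2\rfloor$. Let $\mathcal F$ be generated by $X_1$ and by $X_{2i\Delta}$, $i\le N'$. Put $Z_i=U_{2i-1}-\EE[U_{2i-1}\mid\mathcal F]$ for $1\le i\le N'$. By the Markov property of the $\zeta_l$, the $Z_i$ are independent of each other and of $\mathcal F$, with common covariance
\[
\Sigma'=\sum_{l\in\mathbb N^2}\frac{1+\rho_l}{2(1+\rho_l^2)}\,q_l\,Te_l(Te_l)^\TT\asymp\Sigma .
\]
For the rest of this proof we replace $\Sigma$ by $\Sigma'$, also in $S$ and $B_v$. By Schur's theorem this changes only constants in Propositions \ref{pA}, \ref{pC} and \ref{pD}.

Write $Z_i=\Sigma^{1/2}\xi_i$, so that $\xi=(\xi_i)$ is a standard Gaussian vector. The vector $(U,\dot U)$ is the sum of a linear function of $\xi$ and a Gaussian vector $\xi'$ independent of $\xi$. We differentiate in $\xi$ only. Up to functions of $\xi'$, we have $U_{2i-1}=Z_i$ and $U_{2i}=-Z_i$. If $N$ is odd, $U_N$ is a function of $\xi'$. Put
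\[
J_i=U_{2i-1}-U_{2i},\qquad Y_i'=\Sigma^{-1/2}J_i,
\]
and note that $Y_i'-2\xi_i$ is a function of $\xi'$. For $a\in\mathbb R^{\mathbb D}$ let $A_a=B_{S^{-1/2}a}$, so that $\|A_a\|_\HS=|a|$. Set $\widetilde V=\frac12\sqrt NS^{-1/2}V$. The gradient of $a\cdot\widetilde V$ is
\[
Ga=N^{-1/2}(A_aY_i')_{i\le N'} .
\]
By Proposition \ref{pC}-(3), there is $K\ge1$ such that $\|G\|\le K$ outside an event of probability $\ee^{-cN}$.

\textit{Step 2: the Malliavin matrix.}
We claim that $\varpi=\|(G^\TT G)^{-1}\|$ satisfies
\begin{equation}\label{mall}
\EE\varpi^4\lesssim1 .
\end{equation}
For a deterministic matrix $A\ne0$ and deterministic vectors $c_i$,
\begin{equation}\label{small}
\PP\Bigl(\sum_{i\le k}|A\xi_i+c_i|^2\le\frac k2\|A\|_\HS^2\Bigr)\le\ee^{-k/24}.
\end{equation}
Indeed, Anderson's inequality reduces this to $c_i=0$. The variable $Q=|A\xi_1|^2/\|A\|_\HS^2$ has $\EE Q=1$ and $\EE Q^2\le3$. Hence $\EE\ee^{-Q/6}\le\ee^{-1/8}$, and Markov's inequality gives \eqref{small}.

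Split $\{1,\dots,N'\}$ into two sets $I_1,I_2$, each of size at least $N/5$. Let $G_1,G_2$ be the corresponding blocks of $G$. Then
\[
G_1^\TT G_1=S^{-1/2}(\Sigma\circ\mathbf W)S^{-1/2},\qquad\mathbf W=\frac1N\sum_{i\in I_1}J_iJ_i^\TT .
\]
By \eqref{small}, applied conditionally on $\xi'$, we have $\min_x\mathbf W(x,x)\ge c\sigma^2$ outside an event of probability $m\ee^{-N/120}$. Oppenheim's inequality and Proposition \ref{pA}-(2),(4) then give
\[
\det(G_1^\TT G_1)\ge\frac{(c\sigma^2)^m\det\Sigma}{\det S}\ge\ee^{-Cm}.
\]
For $\iota\in(0,1)$, let $\mathcal E$ be the span of the eigenvectors of $G_1^\TT G_1$ with eigenvalues below $\iota^2$. If the determinant bound holds and $\|G_1\|\le K$, then $\iota^{2\dim\mathcal E}K^{2m}\ge\ee^{-Cm}$. That is,
\[
\dim\mathcal E\le CN/\log(1/\iota).
\]

Let $\iota'=1/(16K)$. The unit sphere of $\mathcal E$ has an $\iota'$-net with at most $(3/\iota')^{\dim\mathcal E}$ points. Fix the constant $\iota$ so small that this number is at most $\ee^{N/240}$. The net can be chosen as a function of $\xi'$ and $(\xi_i)_{i\in I_1}$. Conditionally on these variables, \eqref{small} shows that $|G_2a|\ge1/2$ at every point of the net, except with probability $\ee^{N/240}\ee^{-N/120}$.

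Suppose that all these events occur and that $\|G\|\le K$. Let $|a|=1$. If $\mathrm{dist}(a,\mathcal E)\ge\iota'$, then $|G_1a|\ge\iota\iota'$. Otherwise $a$ lies within $3\iota'$ of the net, and $|G_2a|\ge1/2-3/16$. We conclude that
\[
\PP(\varpi>(\iota\iota')^{-2})\le\ee^{-cN}.
\]
To handle this event, note that $\Sigma\circ\mathbf W\gtrsim N^{-p}I\circ\mathbf W$ and $\|S\|\le N^C$. Thus $\varpi\le N^C\max_x\mathbf W(x,x)^{-1}$. By Anderson's inequality, $N\mathbf W(x,x)$ stochastically dominates a constant multiple of a chi-square variable with $|I_1|$ degrees of freedom. Hence $\EE\varpi^8\le N^C$, and the Schwarz inequality yields \eqref{mall}.

\textit{Step 3: integration by parts.}
Let $w=\frac12\sqrt NS^{-1/2}\dot V$, $a=(G^\TT G)^{-1}w$ and $u=Ga$. Since $G^\TT u=w$, the derivative of $V$ in the direction $u$ equals $\dot V$. With $\mathcal J=\xi\cdot u-\mathrm{div}\,u$, Gaussian integration by parts \cite[Section 1.3]{Nualart} gives
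\[
\frac{\dd}{\dd s}\EE g(V)=\EE[\pd g(V)\cdot\dot V]=\EE[g(V)\mathcal J],\qquad
\EE\mathcal J^2\le\EE|u|^2+\EE\sum_j|\pd_ju|^2,
\]
where $\pd_j$ runs over the derivatives in the scalar coordinates of $\xi$. To justify this, first replace $G^\TT G$ by $G^\TT G+tI$ and then let $t\downarrow0$. The bounds below are uniform in $t$.

With $\Pi=G(G^\TT G)^{-1}G^\TT$, differentiation gives
\[
\pd_ju=G(G^\TT G)^{-1}\{\pd_jw-(\pd_jG)^\TT u\}+(I-\Pi)(\pd_jG)a .
\]
We have $\|G(G^\TT G)^{-1}\|^2\le\varpi$, $|u|^2\le\varpi|w|^2$ and $|a|\le\varpi|w|$. Write $u=(u_i)$ in blocks and let $\mathbf 1_x$ be the coordinate vectors of $\mathbb R^{\mathbb D}$. The formula for $G$ gives
\[
\sum_j|(\pd_jG)a|^2=\frac{4N'}N|a|^2,\qquad
\sum_j|(\pd_jG)^\TT u|^2=\frac4N\sum_{x\in\mathbb D}\sum_{i\le N'}|A_{\mathbf 1_x}u_i|^2\le\frac{4m}N|u|^2 .
\]
Since $m\lesssim N$,
\[
\EE\mathcal J^2\lesssim\EE\Bigl[(1+\varpi)^2\Bigl(|w|^2+\sum_j|\pd_jw|^2\Bigr)\Bigr].
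\]
The vector $w$ is a quadratic polynomial in Gaussian variables, so $\EE\sum_j|\pd_jw|^2\le2\EE|w|^2$. The Schwarz inequality, \eqref{mall} and the equivalence of moments give $\EE\mathcal J^2\lesssim\EE|w|^2\lesssim\mathcal I$. This proves the proposition. \qed

\subsection{Proofs of Propositions \ref{pA}--\ref{pC}}\label{aux}

\begin{proof}[\bf Proof of Proposition \ref{pA}]
We work on the torus $(\mathbb R/2\mathbb Z)^2$. Take a smooth function $\varphi\ge0$, not identically zero, supported in $\{|u|<1/2\}$, and put $\widetilde\varphi(k)=\int\varphi(u)\ee^{\ii\pi k\cdot u}\dd u$. For $a\in\mathbb C^{\mathbb G}$, Parseval's identity for $\sum_xa_x\varphi((\cdot-x)/\delta)$ reads
\begin{equation}\label{pars}
|a|^2\asymp\delta^2\sum_{l\in\mathbb Z^2}|\widetilde\varphi(\delta l)|^2\Bigl|\sum_xa_x\chi_l(x)\Bigr|^2 .
\end{equation}
Since $|\widetilde\varphi|\gtrsim1$ near $0$, modulating $a$ gives the large sieve inequality
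\begin{equation}\label{sieve}
\sum_{k\in\mathcal B}|\widehat v(k)|^2\lesssim N|v|^2\qquad\text{for every square $\mathcal B$ of side $\OO(1/\delta)$}.
\end{equation}

(1) Let $\overline\Sigma(x,x')=\omega(x)\omega(x')\sum_lf_l\chi_l(x-x')$. By Schur's theorem it suffices to prove $\Sigma\asymp\overline\Sigma$. For a signed measure $\nu$ on the torus, put $\|\nu\|_q^2=\sum_{l\in\mathbb Z^2}q_l|\int\chi_l\,\dd\nu|^2$. Let $\nu$ have the masses $\omega T^\TT v$ on $\mathbb G$, and let $\nu^o$ be its extension that is odd in each coordinate. Then
\[
\|\nu\|_q^2=4v^\TT\overline\Sigma v,\qquad\|\nu^o\|_q^2=16v^\TT\Sigma v,\qquad\|\nu^o\|_q\le4\|\nu\|_q .
\]
Conversely, $\nu=\psi\nu^o$ for a fixed $\psi\in C_c^\infty((0,1)^2)$ equal to $1$ on $[b,1-b]^2$. The Fourier coefficients of $\psi$ decay rapidly, and $q_l\lesssim\jb k^{2+2\alpha}q_{l+k}$ by \eqref{q}. Minkowski's inequality gives $\|\nu\|_q\lesssim\|\nu^o\|_q$.

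(2) By \eqref{q}, $q_l\gtrsim\delta^2|\widetilde\varphi(\delta l)|^2$. Hence \eqref{pars} and (1) give $\Sigma\gtrsim TT^\TT$. A vector $v$ is recovered from $T^\TT v$ by $p$ partial summations, each of norm $\OO(\sqrt N)$, so $TT^\TT\gtrsim N^{-p}I$. As a positive definite integer matrix, $TT^\TT$ has determinant at least $1$. It is also a section of the Toeplitz matrix with symbol $g(u)=\prod_j|2\sin(u_j/2)|^{2p_j}$. The symbol of its entrywise square is a positive multiple of the periodic convolution $g*g$, which is continuous and strictly positive. Therefore $S\gtrsim I$.

(3) The terms $l'=-l$ in (1) give the lower bound. For the upper bound, tile $\mathbb Z^2$ by the squares $\delta^{-1}(j+[0,1)^2)$, $j\in\mathbb Z^2$, and let $f^j$ be the restriction of $f$ to the $j$-th square. The convolution $f^j*f^{j'}$ is bounded by $\|f^j\|_2\|f^{j'}\|_2$ and is supported in a square of side $2/\delta$. By (1) and \eqref{sieve},
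\[
\|v\|_S^2\lesssim N|v|^2\Bigl(\sum_j\|f^j\|_2\Bigr)^2 .
\]
For $|j|\ge3$, \eqref{q} gives $\|f^j\|_2\lesssim\delta|j|^{-2-2\alpha}$. The sum is thus $\OO(\sqrt\gamma+\delta)=\OO(\sqrt\gamma)$.

(4) The operator $\nabla_1^n$ multiplies $\omega^2\chi_k$ by a constant that is $\OO(h_k^n)$. By (1) and $h_{l+l'}\le h_l+h_{l'}$,
\[
\|(\nabla_1^n)^\TT v\|_S^2\lesssim\sum_lf_l\sum_{l'}f_{l'}h_{l'}^{2n}|\widehat v(l+l')|^2 .
\]
Since $f_{l'}h_{l'}^{2n}\lesssim\delta^2(1+\delta|l'|)^{-2-2\alpha}$, the inner sum is $\OO(|v|^2)$ by \eqref{sieve}. This proves the first claim.

Consider the map that sends a function on $\mathbb D$ to its values on the first $n$ lines $y=\mathrm{const}$, together with all its differences $\nabla_1^n$. It is triangular with unit diagonal. It transforms $S$ into a matrix whose diagonal entries are $\OO(\sigma^2)$, apart from $\OO(\sqrt N)$ entries that are $\OO(\sigma^4)$. Since $1\lesssim\sigma^2\le N^C$, Hadamard's inequality gives $\det S\le(C\sigma^2)^m$.
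\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pB}]
Let $F_g=\frac14\sum_{l\in\mathbb Z^2}g_l\chi_l$. The product formula for sines gives the image expansion
\[
\sum_{l\in\mathbb N^2}g_le_l(x)e_l(x')=\omega(x)\omega(x')\sum_{\varsigma\in\{\pm1\}^2}\varsigma_1\varsigma_2F_g(y-\varsigma_1y',z-\varsigma_2z').
\]
Apply $T$ in both variables. The term $\varsigma=(1,1)$ gives the main term. Let $R(x,x')$ be the sum of the other three terms without the factors $\omega$, so that $P_g=(T\otimes T)[(\omega\otimes\omega)R]$.

Summation by parts shows that $(\ee^{-\ii\pi u_1}-1)^jF_g(u)$ is the Fourier series of the $j$-th differences of $g/4$. Its derivatives of order at most $j-5$ are therefore $\OO(a)$. The same holds with $u_2$ in place of $u_1$. For $x,x'\in[b/2,1-b/2]^2$, each argument of $F_g$ occurring in $R$ has a coordinate in $[b,2-b]$. So all derivatives of $R$ are $\OO(a)$ on that set. Each of the $2p$ differences contributes a factor $\delta$, which proves the $\OO_\infty$ bounds.

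Multiplying $R$ by a smooth cutoff, we can write $R(x,x')=\sum r_{l,l'}\chi_l(x)\chi_{l'}(x')$ on $[b,1-b]^4$, with $|r_{l,l'}|\lesssim a(\jb l\jb{l'})^{-j}$ for every $j$. By Proposition \ref{pA}-(1),
\[
\Bigl|\sum_xv(x)P_g(x,x)\Bigr|=\Bigl|\sum_{l,l'}r_{l,l'}\tau_l\tau_{l'}\widehat v(l+l')\Bigr|\lesssim\Bigl(\sum_{l,l'}\frac{|r_{l,l'}|^2}{q_lq_{l'}}\Bigr)^{1/2}\|v\|_S .
\]
Since $q_l\gtrsim\Delta^{1-\alpha}\jb l^{-2-2\alpha}$, this is \eqref{refl}.

Finally, regard $l$ as a continuous variable with $|l|^2\ge2$. The $j$-th derivatives in $l$ of $\mu_l^{-\alpha}$, $\mu_l^{-1}$, $\ee^{-t\lambda_l}$ and $t\lambda_l\ee^{-t\lambda_l}$ are $\OO(|l|^{-j})$, uniformly in $t\ge0$. The stated sizes follow from the product rule and
\[
1-\rho_l=\Delta\lambda_l\int_0^1\ee^{-u\Delta\lambda_l}\dd u .
\]
The modification at the five points with $|l|\le1$ affects only the constants.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pC}]
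(1) We have $\cov U=\sum_lq_l\mathbf C_l\otimes Te_l(Te_l)^\TT\le\frac52I\otimes\Sigma$. To treat the derivative, extend $w_l$ to negative times and start the stochastic integral for $\zeta_l$ at $-\infty$. This adds an independent term, so it can only increase covariance matrices. The resulting stationary process $\zeta_l^s$ satisfies
\[
\theta_2\pd_{\theta_2}\zeta_l^s(t)=-\int_0^\infty\lambda_l\ee^{-\lambda_lu}\zeta_l^s(t-u)\,\dd u .
\]
The increments of each time shift of $\zeta_l^s$ have covariance at most $2\epsilon^2\Delta^\alpha q_lI$, by their row sums. Jensen's inequality gives the same bound for the average above. Summing over $l$ gives $\cov\dot Y\lesssim I$.

Next, $\EE U_i=\sum_lc_{i,l}Te_l$ with $c_{i,l}=-\epsilon^{-1}\Delta^{-\alpha/2}\zeta_l(0)(1-\rho_l)\rho_l^{i-1}$. The Schwarz inequality gives $(v\cdot\EE U_i)^2\le v^\TT\Sigma v\sum_lc_{i,l}^2/q_l$. Hence, by [A],
\[
|\EE Y|^2\le\sum_{i,l}\frac{c_{i,l}^2}{q_l}\le\epsilon^{-2}\sum_l\lambda_l\mu_l^\alpha\zeta_l(0)^2\lesssim\sqrt N .
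\]
By \eqref{rho}, the same computation applies to $\EE\dot Y$.

(2) The first claim follows from $0\le\tr\mathbf R_l\le1/2$. For the others, expand $v\cdot V=N^{-1}\sum_iY_i^\TT B_vY_i$ around $\EE Y$ and use $\|B_v\|\le\|B_v\|_\HS=\|v\|_S$. The quadratic part has variance $\lesssim N^{-1}\|v\|_S^2$. The linear part has variance $\lesssim N^{-2}|\EE Y|^2\|v\|_S^2$. The constant part is at most $N^{-1}|\EE Y|^2\|v\|_S$ in modulus.

(3) For fixed $v$ with $\|v\|_S=1$, the variable $(N^{-1}\sum_i|B_vY_i'|^2)^{1/2}$ has bounded second moment and is an $N^{-1/2}$-Lipschitz function of $Y'$. It therefore exceeds $t\ge C$ with probability at most $\ee^{-ct^2N}$. The supremum is at most twice the maximum over a $1/2$-net with at most $5^m$ points. Since $m\lesssim N$, a union bound completes the proof.
\end{proof}

\end{document}
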